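# Short Proofs for Strong Optimal Classification Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classification trees of bounded depth can be trained exactly by mixed-integer optimization (MIO), at a cost that depends heavily on the linear optimization (LO) relaxation. The main theorem of Aghaei, Gómez, and Vayanos states that, on binary data, their flow formulation has a stronger relaxation than the formulations of Bertsimas and Dunn and of Verwer and Zhang. We give a short, self-contained proof that compares feasible points as well as optimal values. One pass down the tree extends the flow of each datapoint to a unit flow. In both older formulations, the unit flow serves as the leaf assignment and the added flow as the misclassification count. We also reprove their second theorem, that their Benders' cuts define facets, using unit vectors and one family of trees in place of eleven families of points.

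## 1. Introduction

### 1.1. Motivation & Related Work

A classification tree passes a datapoint through a sequence of feature tests and predicts the label of the leaf it reaches. Such trees are valued for being easy to read, and are traditionally grown greedily (Breiman et al. 1984). MIO makes it possible to find the most accurate tree of a given depth and to certify its optimality.

*Big-$M$ Formulations.* The model OCT of Bertsimas and Dunn (2017) assigns every datapoint to a leaf and counts errors with big-$M$ constraints. The model BinOCT of Verwer and Zhang (2019) is smaller because its routing constraints are summed over the data.

*The Flow Formulation.* In the model FlowOCT of Aghaei et al. (2020, 2021), only correctly classified datapoints send flow through the tree. Theorem 1 of the 2021 paper states that FlowOCT has a stronger relaxation than OCT and BinOCT. Its Theorem 2 states that the cuts generated by the accompanying Benders' method define facets.

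*Later Work.* Alston et al. (2026) rely on the first theorem to compare their own models with OCT and BinOCT. Ales et al. (2024) extend the flow model to real-valued data and prove further comparisons of relaxations. Tu et al. (2026) reuse the Benders' cuts for other objectives, and Tu and Fan (2026) give a larger formulation whose relaxation is exact.

### 1.2. Discussion

The original proof of the first theorem turns OCT into FlowOCT in four stages: strengthening, simplification, projection, and substitution. It passes through two intermediate formulations, and the projection uses repeated augmentation along paths. BinOCT is covered only by an informal remark on aggregation. The original proof of the second theorem checks eleven families of points.

Much of this work can be avoided. To show that one relaxation is stronger than another, it suffices to map the points of the first into the second. To show that a cut through the origin defines a facet, one can use unit vectors for all variables that are absent from it.

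### 1.3. Proposed Approach & Contributions

*(a)* We prove the first theorem by one direct construction that serves both OCT and BinOCT. It needs no intermediate formulation, augmenting path, or duality.

*(b)* We prove the second theorem with a single nontrivial family of points. The routes and labels of the other datapoints play no role.

The theorems are due to Aghaei et al. (2021), and so are two ideas that we keep. Extending a flow to a full leaf assignment is the purpose of their Proposition 2, which our Lemma 1 replaces. Diverting a datapoint by changing one test appears in their facet proof. They also observed numerically that the OCT bound is trivial, and we do not claim that fact as new; see also Ales et al. (2024) on the weakness of this relaxation. Certifying a facet by independent points is standard (Nemhauser and Wolsey 1988).

Section 2 proves the first theorem and Section 3 the second. The electronic companion specializes OCT and BinOCT to binary data and comments on three steps in the earlier arguments.

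## 2. Relaxations for Balanced Classification Trees

### 2.1. Decision Tree, Flows, and Capacities

The data are pairs $(\mathbf x^i,y^i)\in\{0,1\}^{\mathcal F}\times\mathcal K$, $i\in\mathcal I$, where $\mathcal I$, $\mathcal F$, and $\mathcal K$ are finite and nonempty. Let $\mathcal I_k:=\{i:y^i=k\}$.

The tree of depth $d\ge1$ has branching nodes $\mathcal B:=\{1,\dots,2^d-1\}$ and leaves $\mathcal L:=\{2^d,\dots,2^{d+1}-1\}$. If node $m$ tests feature $f$, it sends datapoint $i$ to its child $2m+x^i_f$. We write $\mathcal L(m)$ for the leaves of the subtree rooted at $m$.

**Definition 1 (Flow).** A *flow* is a vector $\mathbf z\in\mathbb R_+^{\mathcal B\cup\mathcal L}$ with $z_m=z_{2m}+z_{2m+1}$ for all $m\in\mathcal B$. It is a *unit flow* if $z_1=1$.

Here $z_m$ is the amount entering node $m$. Since $z_m=\sum_{n\in\mathcal L(m)}z_n$, a unit flow is the same thing as a fractional assignment to the leaves.

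The variable $b_{mf}$ selects feature $f$ at node $m$, and $w^n_k$ selects label $k$ at leaf $n$. In all three relaxations these variables range over

$$
\Delta:=\Big\{(\mathbf b,\mathbf w)\ge \mathbf 0:\ \sum_{f\in\mathcal F} b_{mf}=1\ \ \forall m\in\mathcal B,\quad \sum_{k\in\mathcal K} w^n_k=1\ \ \forall n\in\mathcal L\Big\}.
$$

**Definition 2 (Capacities).** Given $\mathbf b$, the capacities for datapoint $i$ are $c^i_1:=1$ and

$$
c^i_{2m+a}:=\sum_{f:\,x^i_f=a}b_{mf}\qquad\forall m\in\mathcal B,\ a\in\{0,1\}.
$$

On $\Delta$, the capacities lie in $[0,1]$ and satisfy

$$
c^i_{2m}+c^i_{2m+1}=1. \tag{1}
$$

### 2.2. Problem Formulations

The relaxation of **FlowOCT**, which is problem (1) of Aghaei et al. (2021), maximizes $\sum_i z^i_1$ over $(\mathbf b,\mathbf w)\in\Delta$ and flows $\mathbf z^i$, subject to

$$
z^i_n\le c^i_n\qquad\forall i\in\mathcal I,\ n\in\mathcal B\cup\mathcal L, \tag{2a}
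$$

$$
z^i_n\le w^n_{y^i}\qquad\forall i\in\mathcal I,\ n\in\mathcal L. \tag{2b}
$$

The other two models assign every datapoint to the leaves, so they use unit flows $\mathbf u^i$. Let $Q_{nk}:=\sum_{i\in\mathcal I_k}u^i_n$ be the amount of class $k$ at leaf $n$.

The relaxation of **BinOCT** maximizes $|\mathcal I|-\sum_{n,k}e_{nk}$ over $(\mathbf b,\mathbf w)\in\Delta$, unit flows $\mathbf u^i$, and $\mathbf e\ge\mathbf 0$, subject to

$$
\sum_{i\in\mathcal I}u^i_{2m+1-x^i_f}\le|\mathcal I|\,(1-b_{mf})\qquad\forall m\in\mathcal B,\ f\in\mathcal F, \tag{3a}
$$

$$
e_{nk}\ge Q_{nk}-|\mathcal I_k|\,w^n_k\qquad\forall n\in\mathcal L,\ k\in\mathcal K. \tag{3b}
$$

Constraints (3a) keep datapoints out of the wrong child, and (3b) count the errors in each class at each leaf.

The relaxation of **OCT** maximizes $|\mathcal I|-\sum_nL_n$ over $(\mathbf b,\mathbf w)\in\Delta$, unit flows $\mathbf u^i$, and $\mathbf L\ge\mathbf 0$, subject to

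$$
u^i_n\le c^i_{2m+1}\qquad\forall i\in\mathcal I,\ m\in\mathcal B,\ n\in\mathcal L(2m+1), \tag{4a}
$$

$$
2u^i_n-1\le c^i_{2m}\qquad\forall i\in\mathcal I,\ m\in\mathcal B,\ n\in\mathcal L(2m), \tag{4b}
$$

$$
L_n\ge\sum_{k'\ne k}Q_{nk'}-|\mathcal I|\,(1-w^n_k)\qquad\forall n\in\mathcal L,\ k\in\mathcal K, \tag{4c}
$$

$$
L_n\le\sum_{k'\ne k}Q_{nk'}+|\mathcal I|\,w^n_k\qquad\forall n\in\mathcal L,\ k\in\mathcal K. \tag{4d}
$$

Constraints (4a) and (4b) route the data, and (4c) count the errors at each leaf. At integer points, (4d) additionally force each leaf to predict a most frequent class.

### 2.3. Comparison with OCT and BinOCT

Let $\nu_{\rm Flow}$, $\nu_{\rm BinOCT}$, and $\nu_{\rm OCT}$ be the optimal values of relaxations (2), (3), and (4). All three maximize, so a smaller value is a stronger bound.

**Theorem 1.** *FlowOCT has a stronger LO relaxation than BinOCT and OCT. For every dataset and depth,*

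$$
\nu_{\rm Flow}\le\nu_{\rm BinOCT}\le\nu_{\rm OCT}=|\mathcal I|,
$$

*and at every depth the first inequality is strict for some datasets. Moreover, if $(\mathbf b,\mathbf w,\mathbf z)$ is feasible in (2) with objective value $\nu$, then:*

*(i) relaxation (3) has a feasible point with the same $(\mathbf b,\mathbf w)$ and value $\nu$;*

*(ii) so does relaxation (4) without constraints (4d);*

*(iii) the whole of relaxation (4) has a feasible point with the same $\mathbf b$ and value $|\mathcal I|\ge\nu$.*

The proof uses the following consequence of (1).

**Lemma 1.** *Let $(\mathbf b,\mathbf w)\in\Delta$ and $i\in\mathcal I$. For every flow $\mathbf z\le\mathbf c^i$ there is a unit flow $\mathbf u$ with $\mathbf z\le\mathbf u\le\mathbf c^i$.*

*Proof.* Set $u_1:=1$ and move down the tree. Once $u_m\in[z_m,c^i_m]$ has been chosen at $m\in\mathcal B$, we have

$$
z_{2m}+z_{2m+1}=z_m\le u_m\le1=c^i_{2m}+c^i_{2m+1}.
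$$

Hence $u_m$ is the sum of some $u_{2m}\in[z_{2m},c^i_{2m}]$ and some $u_{2m+1}\in[z_{2m+1},c^i_{2m+1}]$. ∎

*Proof of Theorem 1.* Extend each $\mathbf z^i$ to $\mathbf u^i$ by Lemma 1, and count the added flow as error:

$$
e_{nk}:=\sum_{i\in\mathcal I_k}(u^i_n-z^i_n)\ge0,\qquad L_n:=\sum_{k\in\mathcal K}e_{nk}.
$$

The total error is $\sum_i(1-z^i_1)=|\mathcal I|-\nu$, so both objectives equal $\nu$.

*(i)* The capacity of the child $2m+1-x^i_f$ omits the term $b_{mf}$, so $u^i_{2m+1-x^i_f}\le1-b_{mf}$. Summing over $i$ gives (3a). Summing (2b) over $i\in\mathcal I_k$ gives (3b).

*(ii)* For any node $m$ and leaf $n\in\mathcal L(m)$, we have $2u^i_n-1\le u^i_n\le u^i_m\le c^i_m$. This gives (4a) and (4b). Summing (3b) over the classes $k'\ne k$ gives (4c), because $e_{nk}\ge0$ and $|\mathcal I_{k'}|\le|\mathcal I|$.

*(iii)* Keep $\mathbf b$ and $\mathbf u$, and reset $w^n_k:=|\mathcal I_k|/|\mathcal I|$ and $\mathbf L:=\mathbf 0$. Constraints (4a) and (4b) are unaffected, and (4d) is immediate. Constraint (4c) becomes $\sum_{i\notin\mathcal I_k}u^i_n\le|\mathcal I\setminus\mathcal I_k|$, which holds since $u^i_n\le1$.

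*Optimal values.* Relaxation (2) is feasible (take $\mathbf z=\mathbf 0$), and none of the three objectives can exceed $|\mathcal I|$. The chain of values therefore follows from (i) and (iii).

*Strictness.* Take any dataset with two classes and at least two features in which the zero vector occurs with both labels. In (2), two such datapoints can send flow only to the leftmost leaf, so by (2b) they contribute at most $1$ together. Thus $\nu_{\rm Flow}\le|\mathcal I|-1$. In (3), take $b_{mf}=1/|\mathcal F|$, $w^n_k=1/2$, $\mathbf e=\mathbf 0$, and $u^i_n=2^{-d}$ at every leaf. Then $u^i_n\le1/2$ at all nodes below the root, so (3a) and (3b) hold and $\nu_{\rm BinOCT}=|\mathcal I|$. ∎

**Remark 1.** Parts (ii) and (iii) cannot be merged: no construction can preserve $\mathbf w$ and always satisfy (4d). Suppose that every leaf predicts $k$, while $|\mathcal I_{k'}|>|\mathcal I_k|$. This choice is feasible in (2) with $\mathbf z=\mathbf 0$. In (4), however, (4c) for $k$ and (4d) for $k'$ give $Q_{nk}\ge Q_{nk'}$ at every leaf. Summing over the leaves yields the contradiction $|\mathcal I_k|\ge|\mathcal I_{k'}|$.

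## 3. Facet-Defining Benders' Cuts

### 3.1. Main Problem and Separation Procedure

Direct the tree away from its root. Add a source $s$ with an arc to the root, and a sink $t$ with an arc from each leaf. For datapoint $i$, the arc entering a tree node $n$ has capacity $c^i_n$, and the arc $(n,t)$ has capacity $w^n_{y^i}$. For a vertex set $\mathcal S$ containing $s$ but not $t$, let $R^i_{\mathcal S}(\mathbf b,\mathbf w)$ be the total capacity of the arcs leaving $\mathcal S$.

A *partial tree* is a binary vector $(\mathbf b,\mathbf w)$ that selects at most one feature per branching node and at most one label per leaf. The set studied by Aghaei et al. (2021) is

$$
\mathcal H_\le:=\big\{(\mathbf b,\mathbf w,\mathbf g):\ (\mathbf b,\mathbf w)\text{ is a partial tree},\ \ \mathbf g\in\mathbb R^{\mathcal I},\ \ g^i\le R^i_{\mathcal S}(\mathbf b,\mathbf w)\ \ \forall i,\mathcal S\big\}.
$$

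Their separation procedure (Algorithm 1 in their paper) receives a datapoint $i$ and a candidate $(\bar{\mathbf b},\bar{\mathbf w},\bar{\mathbf g})$ with $(\bar{\mathbf b},\bar{\mathbf w})\in\Delta$ binary. Let $f(m)$ be the feature tested at $m$. The procedure follows $i$ through a set $\mathcal P$ of branching nodes to a leaf $l$. If $\bar g^i>\bar w^l_{y^i}$, it returns $\mathcal S=\{s\}\cup\mathcal P\cup\{l\}$.

The arcs leaving this set are $(l,t)$ and the arcs from $\mathcal P$ to the children that $i$ does not visit. The resulting cut is therefore

$$
g^i\le w^l_{y^i}+\sum_{m\in\mathcal P}\ \sum_{f:\,x^i_f\ne x^i_{f(m)}}b_{mf}. \tag{5}
$$

### 3.2. Strength of the Generated Cuts

**Theorem 2.** *Every inequality (5) defines a facet of $\operatorname{conv}(\mathcal H_\le)$.*

*Proof.* Inequality (5) is valid by the definition of $\mathcal H_\le$, and it is tight at the origin, which lies in $\mathcal H_\le$. Let $\mathcal U$ be the set of variables on its right-hand side, and let $\mathbf 1_v$ be the unit vector of a variable $v$. We give one tight point of $\mathcal H_\le$ for each variable $v\ne g^i$.

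*If $v\notin\mathcal U$,* take $\mathbf 1_v$ when $v$ is a coordinate of $(\mathbf b,\mathbf w)$, and $-\mathbf 1_v$ when it is a coordinate of $\mathbf g$. The point lies in $\mathcal H_\le$ because capacities are nonnegative. Both sides of (5) are $0$.

*If $v\in\mathcal U$,* start from $\bar{\mathbf b}$ and, if $v=b_{mf}$, change the test at $m$ to $f$. Give the label $y^i$ to the leaf that $i$ now reaches, and label no other leaf. Set $g^i=1$ and $g^j=0$ for $j\ne i$. The route of $i$ is an $s$–$t$ path of unit-capacity arcs, and every cut contains one of them, so the point lies in $\mathcal H_\le$. No variable $b_{m,f(m)}$ belongs to $\mathcal U$, and changing a test as above diverts $i$ from $l$. Hence $v$ is the only variable of $\mathcal U$ equal to $1$, and both sides of (5) are $1$.

The points of the first kind are distinct signed unit vectors that vanish on $\mathcal U$. Those of the second kind restrict to distinct unit vectors on $\mathcal U$. The points are thus linearly independent, and together with the origin they affinely span the hyperplane of (5). Since $-\mathbf 1_{g^i}\in\mathcal H_\le$ lies off that hyperplane, (5) defines a facet. ∎

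## 4. Conclusion

FlowOCT dominates OCT and BinOCT because the two capacities below each node sum to one. This lets every feasible flow grow into a full assignment, with the added flow counted as error. The Benders' cuts define facets because each variable on the right-hand side is the only such variable used by some tree that classifies the datapoint correctly.

## References

Aghaei S, Gómez A, Vayanos P (2020) Learning optimal classification trees: Strong max-flow formulations. arXiv:2002.09142.

Aghaei S, Gómez A, Vayanos P (2021) Strong optimal classification trees. arXiv:2103.15965. Journal version: *Operations Research*, doi:10.1287/opre.2021.0034. Our numbering and comments refer to the revised arXiv text.

Ales Z, Huré V, Lambert A (2024) New optimization models for optimal classification trees. *Computers & Operations Research* 164:106515.

Alston B, Validi H, Hicks IV (2026) Mixed integer linear optimization formulations for learning optimal binary classification trees. *INFORMS Journal on Computing*, doi:10.1287/ijoc.2023.0068. Preprint: arXiv:2206.04857.

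Bertsimas D, Dunn J (2017) Optimal classification trees. *Machine Learning* 106(7):1039–1082.

Breiman L, Friedman JH, Olshen RA, Stone CJ (1984) *Classification and Regression Trees* (Wadsworth).

Nemhauser GL, Wolsey LA (1988) *Integer and Combinatorial Optimization* (Wiley).

Tu J, Fan W (2026) An exact junction-tree extended formulation for optimal classification trees. arXiv:2609.24741.

Tu J, Fan W, Wu Z (2026) Generalized optimal classification trees: A mixed-integer programming approach. arXiv:2602.02173.

Verwer S, Zhang Y (2019) Learning optimal classification trees using a binary linear program formulation. *Proceedings of the AAAI Conference on Artificial Intelligence* 33, doi:10.1609/aaai.v33i01.33011624.

# E-Companion

## EC.1. OCT and BinOCT on Binary Data

*OCT.* As in Aghaei et al. (2021), there is no complexity penalty or minimum leaf size. On binary data, the routing constraints for a leaf $n$ to the right and to the left of a node $m$ with threshold $\theta_m$ are, respectively,

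$$
\sum_f b_{mf}x^i_f\ge\theta_m+u^i_n-1,\qquad \sum_f b_{mf}x^i_f\le\theta_m-2u^i_n+1.
$$

Fix the thresholds and the indicators of active nodes and leaves to $1$. The sum on the left is $c^i_{2m+1}=1-c^i_{2m}$, so these constraints become (4a) and (4b). Releasing the fixed variables only enlarges the relaxation, and its value remains at most $|\mathcal I|$. Theorem 1 therefore also holds without fixing them.

The bound $\mathbf L\ge\mathbf 0$ belongs to the model of Bertsimas and Dunn, although Aghaei et al. do not display it. Dropping it can only raise $\nu_{\rm OCT}$, so all the comparisons persist.

*BinOCT.* A binary feature has a single threshold, so no threshold-encoding variables are needed. The remaining routing constraint says that, if $m$ tests $f$, no datapoint with $x^i_f=1$ goes left and none with $x^i_f=0$ goes right. This is (3a). In both (3a) and (3b), the big-$M$ constant is the number of datapoints in the sum. We verified these constraints one datapoint at a time, so Theorem 1 also holds if (3a) is split into smaller sums or the constants are enlarged.

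## EC.2. Notes on the Earlier Arguments

Our proofs avoid three steps of the earlier arguments that need qualification.

*The upper bounds in OCT.* Aghaei et al. (2021) discard (4d) as redundant, so their pointwise comparison is the one in Theorem 1(ii). Remark 1 shows that these constraints do restrict $\mathbf w$. Theorem 1(iii) shows that they do not affect the optimal value.

*BinOCT versus OCT.* Aghaei et al. (2020) treat BinOCT as weaker than OCT. For relaxation (3) this can fail. With $d=1$ and three datapoints in three different classes, summing (3b) gives $\sum_{n,k}e_{nk}\ge3-2$. Hence $\nu_{\rm BinOCT}\le2<3=\nu_{\rm OCT}$, which is why we check BinOCT directly.

*The diverted trees.* The eighth family of points in the original facet proof sets all tests off the path to zero. If the datapoint is diverted above the last branching level, it reaches a node with no test, and $g^i=1$ is infeasible. Keeping $\bar{\mathbf b}$ off the path, as in Section 3.2, repairs this.
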